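# A Short Proof of the Ritz-Vector Bound in Compressive-Projection Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive-projection principal component analysis (CPPCA) rests on Fowler's bound for the angle between the first eigenvector of a projected covariance matrix and the projection of the first eigenvector of the original matrix. A proof of this bound is given that uses one Rayleigh quotient and the distance from a point to a line, and no perturbation theorem. It requires only that the eigenvalues not all be equal and that the projected eigenvector be nonzero. It removes Fowler's smallness hypothesis, lowers his constant from 4 to 1, and replaces a sum of eigenvalue differences by its largest term. His single-spike theorem follows at once, and his expectation formula is rederived for uniformly random subspaces of dimension at least three. When the leading projected eigenvectors are linearly independent and their eigenvalues exceed the smallest one, the argument also bounds the angles between later Ritz vectors and the Gram–Schmidt orthonormalization of these projections.**

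***Index Terms*—Principal component analysis (PCA), random projections, Rayleigh–Ritz theory, Ritz vectors.**

## I. Introduction

Principal component analysis (PCA) requires the eigenvectors of a covariance matrix, which a sensor with little computing power may be unable to calculate. In compressive-projection PCA (CPPCA), introduced by Fowler [1], the sensor only projects its data onto random subspaces. The decoder computes Ritz vectors in these subspaces and treats them as projections of the unknown eigenvectors.

The main theorem of [1] justifies this substitution for the first eigenvector, provided that the first eigenvalue is sufficiently dominant. Its proof has several stages. A single-spike model is solved through a block similarity transform, two lemmas and Weyl's inequality control the remainder, and a quoted eigenvector-perturbation theorem joins the pieces.

In this paper, we show that none of these stages is needed. After a shift of the spectrum, the eigenvalue equation itself places a long multiple of the first Ritz vector within a short distance of the line through the projected eigenvector. This observation is the proof, and it is written out in full in Appendix I. It gives a stronger inequality than that of [1] under fewer hypotheses.

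Section II fixes notation and recalls Fowler's theorem. Section III states the results, Section IV compares the proof with earlier ones, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Ritz Vectors and Projections

Let $\mathbf{\Sigma}$ be a real symmetric $N\times N$ matrix, $N\ge2$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$ and corresponding orthonormal eigenvectors $\mathbf{w}_1,\ldots,\mathbf{w}_N$. Put

$$\delta_n=\lambda_n-\lambda_N,\qquad \delta=\sum_{n=2}^{N-1}\delta_n .$$

Note that $0\le\delta_2\le\delta$; both vanish if $N=2$.

Let $\mathbf{P}$ be an $N\times K$ matrix with $\mathbf{P}^T\mathbf{P}=\mathbf{I}$, and let $\widetilde{\mathbf{\Sigma}}=\mathbf{P}^T\mathbf{\Sigma}\mathbf{P}$. Choose any orthonormal eigenvectors $\widetilde{\mathbf{u}}_1,\ldots,\widetilde{\mathbf{u}}_K$ of $\widetilde{\mathbf{\Sigma}}$, in order of nonincreasing eigenvalue. The vectors $\mathbf{P}\widetilde{\mathbf{u}}_k$ are the *Ritz vectors* [2]. Write

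$$\mathbf{a}_n=\mathbf{P}^T\mathbf{w}_n,\qquad \omega_1=\angle(\widetilde{\mathbf{u}}_1,\mathbf{a}_1).$$

Since $\mathbf{P}$ preserves angles, $\omega_1$ is also the angle between the first Ritz vector and the orthogonal projection $\mathbf{P}\mathbf{P}^T\mathbf{w}_1$. Angles are taken between lines, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

### B. Fowler's Bound

Theorem 2 of [1] assumes that $\mathbf{\Sigma}$ is positive definite, $\delta_1>0$, $\mathbf{a}_1\ne\mathbf{0}$, and

$$\delta\le\frac{\delta_1}{5}\|\mathbf{a}_1\|^2. \tag{1}$$

It concludes that

$$\sin\omega_1\le\frac{4\delta}{\delta_1\|\mathbf{a}_1\|^2}. \tag{2}$$

Theorem 1 of [1] treats the single-spike case $\lambda_2=\cdots=\lambda_N$, and Theorem 3 of [1] computes the mean of the right side of (2) for random $\mathbf{P}$. None of these results is used below.

## III. Analysis

### A. First Eigenvector

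*Theorem 1:* If $\delta_1>0$ and $\mathbf{a}_1\ne\mathbf{0}$, then

$$\sin\omega_1\le\frac{\delta_2}{\delta_1\|\mathbf{a}_1\|^2}. \tag{3}$$

If also $\lambda_2=\lambda_N$, then $\widetilde{\mathbf{u}}_1=\pm\mathbf{a}_1/\|\mathbf{a}_1\|$, with eigenvalue $\delta_1\|\mathbf{a}_1\|^2+\lambda_N$.

*Proof:* See Appendix I. ■

Because $\delta_2\le\delta$, (3) implies (2), and it does so without (1) or positive definiteness. The second assertion is Fowler's single-spike theorem.

The bound holds for every choice of $\widetilde{\mathbf{u}}_1$. When its right side is less than 1, as it is under (1), this choice is unique up to sign, since an eigenspace of dimension two or more would contain a unit vector orthogonal to $\mathbf{a}_1$.

Without further hypotheses, the constant 1 in (3) cannot be lowered. Take $0<\alpha<1$, $\delta_1\alpha^2<\delta_2<\delta_1$, and

$$\mathbf{\Sigma}=\operatorname{diag}(1+\delta_1,\,1+\delta_2,\,1),\qquad 
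\mathbf{P}=\begin{bmatrix}\alpha&0\\0&1\\\sqrt{1-\alpha^2}&0\end{bmatrix}.$$

Then $\widetilde{\mathbf{\Sigma}}=\operatorname{diag}(1+\delta_1\alpha^2,\,1+\delta_2)$ and $\mathbf{a}_1=\pm[\alpha\ \ 0]^T$, so $\sin\omega_1=1$. The right side of (3) tends to 1 as $\delta_2$ decreases to $\delta_1\alpha^2$.

### B. Random Projections

As in [1], let $\mathbf{G}$ be obtained by Gram–Schmidt orthonormalization of the rows of an $N\times N$ matrix of independent standard Gaussian variables. Let $\mathbf{P}$ consist of the first $K$ columns of $\mathbf{G}$.

*Theorem 2:* Fix $\mathbf{\Sigma}$ with $\delta_1>0$, and let $3\le K\le N$. For this random $\mathbf{P}$,

$$E\left[\frac{1}{\|\mathbf{a}_1\|^2}\right]=\frac{N-2}{K-2},\qquad 
E[\sin\omega_1]\le\frac{\delta_2(N-2)}{\delta_1(K-2)}. \tag{4}$$

*Proof:* See Appendix II. ■

Multiplying the equality by $4\delta/\delta_1$ gives Theorem 3 of [1]. The restriction $K\ge3$ is implicit there, since the inverse moment is infinite when $K\le2$ and $K<N$. The inequality in (4) concerns the angle itself. It is immediate here because (3) holds for almost every $\mathbf{P}$, whereas (2) was established only on the event (1).

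### C. Subsequent Eigenvectors

For later eigenvectors, [1] offers an approximate argument based on deflation. The proof of Theorem 1 extends to a rigorous bound once the line is replaced by a subspace.

*Theorem 3:* Let $1\le k\le\min(K,N-1)$. Suppose that $\delta_k>0$ and that $\mathbf{a}_1,\ldots,\mathbf{a}_k$ are linearly independent, with Gram–Schmidt orthonormalization $\mathbf{q}_1,\ldots,\mathbf{q}_k$. For $1\le j\le k$, let $\sigma_j$ be the smallest singular value of $[\mathbf{a}_1\ \cdots\ \mathbf{a}_j]$. Put $\epsilon_j=\delta_{j+1}/(\delta_j\sigma_j^2)$ and $\epsilon_0=0$. Then

$$\sin^2\angle(\widetilde{\mathbf{u}}_k,\mathbf{q}_k)\le\epsilon_{k-1}^2+\epsilon_k^2. \tag{5}$$

*Proof:* See Appendix III. ■

Fix $\mathbf{P}$ and the eigenvectors, with $\mathbf{a}_1$ and $\mathbf{a}_2$ independent, and let $\delta_2/\delta_1$ and $\delta_3/\delta_2$ tend to zero. By (5), the direction of $\widetilde{\mathbf{u}}_2$ tends to that of $\mathbf{q}_2$, which is parallel to $\mathbf{a}_2$ only if $\mathbf{a}_1\perp\mathbf{a}_2$. Approximation 1 of [1], which compares $\widetilde{\mathbf{u}}_2$ with $\mathbf{a}_2$, therefore needs the projected eigenvectors to be nearly orthogonal, in addition to well-separated eigenvalues. Fowler discusses such near-orthogonality for random projections in [1, Sec. V].

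## IV. Connections to Other Work

The shift by $\lambda_N$ and the split into a spike and a remainder are taken from [1], as is the use of chi-square variables in Appendix II. The perturbation theorem on which [1] relies derives from [3, Theorem 8.1.12].

The shortest route to (2) that we know from existing results is to apply the $\sin\theta$ theorem of Davis and Kahan [4] to the same split. The variant of Yu, Wang, and Samworth [5, Corollary 3] gives (3) with an extra factor of 2. The original theorem, together with the lower bound (7) below, gives (3) itself. Thus (3) is within reach of classical theory, and what we contribute is a direct proof.

Either citation leaves the work inside the cited theorem. Proofs of such theorems begin by examining the eigenvalue equation in the directions orthogonal to the target vector. That idea is standard, and we use it too; see the proof in [5], or [6, Appendix A.4] for a recent instance. They must then separate the perturbed eigenvalue from the rest of the unperturbed spectrum and bound a shifted matrix from below on the orthogonal complement. In [5], this takes Weyl's inequality and an expansion in an eigenbasis.

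Here the shifted spike maps every vector into the target line, so no matrix remains to be inverted on the complement. No second eigenvalue of $\widetilde{\mathbf{\Sigma}}$ is located, no eigenvalue-perturbation inequality is used, and no cases are distinguished. The single-spike theorem, formerly a prerequisite, becomes a by-product. Appendix III is the corresponding specialization of the Davis–Kahan argument for subspaces.

Rayleigh–Ritz error analysis more often studies the angle $\theta$ between a Ritz vector and the unprojected eigenvector; see, e.g., Knyazev [7] and Nakatsukasa [8]. For extremal eigenvectors, Sleijpen, van den Eshof, and Smit [9] give *a priori* bounds on $\theta$, including a sharp one, in terms of the eigenvalues and the angle between the eigenvector and the subspace. Since $\cos\theta=\|\mathbf{a}_1\|\cos\omega_1$ for the first eigenvector, these also bound $\omega_1$. We do not claim to improve on their sharp estimate.

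## V. Conclusion

We have proved the main bound of CPPCA directly from the eigenvalue equation and one Rayleigh quotient. The proof needs only $\delta_1>0$ and $\mathbf{P}^T\mathbf{w}_1\ne\mathbf{0}$, and it strengthens the original statement. Under the hypotheses of Theorems 2 and 3, the same reasoning controls the expected sine of the angle and the later Ritz vectors.

## Appendix I
## Proof of Theorem 1

Write $\mathbf{a}=\mathbf{a}_1$ and $\mathbf{u}=\widetilde{\mathbf{u}}_1$. Since $\mathbf{P}^T\mathbf{P}=\mathbf{I}$,

$$\widetilde{\mathbf{\Sigma}}-\lambda_N\mathbf{I}=\delta_1\mathbf{a}\mathbf{a}^T+\mathbf{E},\qquad 
\mathbf{E}=\mathbf{P}^T\Big(\sum_{n=2}^N\delta_n\mathbf{w}_n\mathbf{w}_n^T\Big)\mathbf{P}. \tag{6}$$

The matrix in parentheses has its eigenvalues in $[0,\delta_2]$, and neither $\mathbf{P}$ nor $\mathbf{P}^T$ increases length. So $\mathbf{E}$ is positive semidefinite and $\|\mathbf{E}\mathbf{u}\|\le\delta_2$.

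The largest eigenvalue $\mu$ of $\delta_1\mathbf{a}\mathbf{a}^T+\mathbf{E}$ is at least its Rayleigh quotient at $\mathbf{a}$, so

$$\mu\ge\delta_1\|\mathbf{a}\|^2>0. \tag{7}$$

The eigenvalue equation

$$\mu\mathbf{u}=\delta_1(\mathbf{a}^T\mathbf{u})\,\mathbf{a}+\mathbf{E}\mathbf{u}$$

shows that the point $\mu\mathbf{u}$ lies within $\delta_2$ of the line spanned by $\mathbf{a}$. Its distance from that line is $\mu\sin\omega_1$. Hence

$$\delta_1\|\mathbf{a}\|^2\sin\omega_1\le\mu\sin\omega_1\le\delta_2,$$

which is (3). If $\lambda_2=\lambda_N$, then $\mathbf{E}=\mathbf{0}$, and the second assertion can be read from (6). ■

## Appendix II
## Proof of Theorem 2

Multiplying the Gaussian matrix on the right by a fixed orthogonal matrix $\mathbf{O}$ preserves its distribution and replaces $\mathbf{G}$ by $\mathbf{G}\mathbf{O}$. The unit vector $\mathbf{G}^T\mathbf{w}_1$ therefore has a rotation-invariant distribution, namely that of a normalized standard Gaussian vector. Its first $K$ coordinates form $\mathbf{a}_1$.

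Thus $\mathbf{a}_1\ne\mathbf{0}$ almost surely, and $\|\mathbf{a}_1\|^{-2}$ is distributed as $1+Y/X$, where $X\sim\chi^2_K$ and $Y\sim\chi^2_{N-K}$ are independent ($Y=0$ if $K=N$). For $K\ge3$, one integration by parts gives

$$E[1/X]=\frac{\int_0^\infty x^{K/2-2}e^{-x/2}\,dx}{\int_0^\infty x^{K/2-1}e^{-x/2}\,dx}=\frac1{K-2}.$$

So $E[\|\mathbf{a}_1\|^{-2}]=1+(N-K)/(K-2)=(N-2)/(K-2)$. Taking expectations in (3) gives the inequality in (4). ■

## Appendix III
## Proof of Theorem 3

Fix $1\le j\le k$. Let $\mathbf{Q}_j=[\mathbf{q}_1\ \cdots\ \mathbf{q}_j]$, and let $\mathbf{\Pi}_j=\mathbf{Q}_j\mathbf{Q}_j^T$ be the projector onto $\mathcal{S}_j=\operatorname{span}\{\mathbf{a}_1,\ldots,\mathbf{a}_j\}$; put $\mathbf{\Pi}_0=\mathbf{0}$. As in (6),

$$\widetilde{\mathbf{\Sigma}}-\lambda_N\mathbf{I}=\sum_{n=1}^j\delta_n\mathbf{a}_n\mathbf{a}_n^T+\mathbf{E}_j, \tag{8}$$

where $\mathbf{E}_j$ is positive semidefinite and $\|\mathbf{E}_j\|\le\delta_{j+1}$. Let $\mu_1\ge\cdots\ge\mu_K$ be the eigenvalues of (8). The Rayleigh quotient of (8) is at least $\delta_j\sigma_j^2$ on the $j$-dimensional space $\mathcal{S}_j$. The max–min characterization of eigenvalues therefore gives $\mu_j\ge\delta_j\sigma_j^2>0$.

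Put $\mathbf{U}_j=[\widetilde{\mathbf{u}}_1\ \cdots\ \widetilde{\mathbf{u}}_j]$. Multiplying (8) by $\mathbf{I}-\mathbf{\Pi}_j$ on the left and by $\mathbf{U}_j$ on the right removes the sum and leaves

$$(\mathbf{I}-\mathbf{\Pi}_j)\mathbf{U}_j\operatorname{diag}(\mu_1,\ldots,\mu_j)=(\mathbf{I}-\mathbf{\Pi}_j)\mathbf{E}_j\mathbf{U}_j.$$

Consequently,

$$\|(\mathbf{I}-\mathbf{\Pi}_j)\mathbf{U}_j\|\le\delta_{j+1}/\mu_j\le\epsilon_j. \tag{9}$$

With $j=k$, this gives $\|(\mathbf{I}-\mathbf{\Pi}_k)\widetilde{\mathbf{u}}_k\|\le\epsilon_k$.

If $k\ge2$, take $j=k-1$. By (9), every squared singular value of the square matrix $\mathbf{Q}_j^T\mathbf{U}_j$ is at least $1-\epsilon_j^2$. The same is true of its transpose, so $\|\mathbf{U}_j^T\mathbf{x}\|^2\ge1-\epsilon_j^2$ for every unit vector $\mathbf{x}\in\mathcal{S}_j$. As $\widetilde{\mathbf{u}}_k$ is orthogonal to the columns of $\mathbf{U}_j$, Bessel's inequality gives $|\widetilde{\mathbf{u}}_k^T\mathbf{x}|\le\epsilon_j$. Thus $\|\mathbf{\Pi}_{k-1}\widetilde{\mathbf{u}}_k\|\le\epsilon_{k-1}$, which also holds trivially for $k=1$.

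Finally, $\mathbf{I}-\mathbf{q}_k\mathbf{q}_k^T$ is the sum of the mutually orthogonal projectors $\mathbf{\Pi}_{k-1}$ and $\mathbf{I}-\mathbf{\Pi}_k$. Hence

$$\sin^2\angle(\widetilde{\mathbf{u}}_k,\mathbf{q}_k)=\|\mathbf{\Pi}_{k-1}\widetilde{\mathbf{u}}_k\|^2+\|(\mathbf{I}-\mathbf{\Pi}_k)\widetilde{\mathbf{u}}_k\|^2\le\epsilon_{k-1}^2+\epsilon_k^2.\qquad■$$

## References

[1] J. E. Fowler, "Compressive-projection principal component analysis," *IEEE Trans. Image Process.*, vol. 18, no. 10, pp. 2230–2242, Oct. 2009.

[2] B. N. Parlett, *The Symmetric Eigenvalue Problem*. Philadelphia, PA: SIAM, 1998.

[3] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Baltimore, MD: Johns Hopkins Univ. Press, 1996.

[4] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, pp. 1–46, 1970.

[5] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, no. 2, pp. 315–323, 2015. Numbering follows arXiv:1405.0680.

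[6] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[7] A. V. Knyazev, "New estimates for Ritz vectors," *Math. Comput.*, vol. 66, no. 219, pp. 985–995, 1997.

[8] Y. Nakatsukasa, "Sharp error bounds for Ritz vectors and approximate singular vectors," arXiv:1810.02532, 2018.

[9] G. L. G. Sleijpen, J. van den Eshof, and P. Smit, "Optimal a priori error bounds for the Rayleigh–Ritz method," *Math. Comput.*, vol. 72, no. 242, pp. 677–684, 2003.
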